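\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{The random Mafia game with any number of rival mafias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the party game Mafia one player is lynched every day, and a hidden mafia kills one player every night. For random lynching and a single mafia of fixed size $m$ among $n$ players, Migda{\l} showed that the mafia winning-chance is asymptotic to $m/\sqrt n$ times a constant depending on the parity of $n$. We extend this result to $r$ rival families of arbitrary sizes, each of which kills a random outsider every night.

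Let $M_j$ be the total size of the families other than the $j-1$ largest, and let $x=M_1n^{-1/2}\prod_{j=2}^rM_j^{-1/(2j(j-1))}$. We prove that the chance that some family wins is $\min(1,x)$ up to absolute constant factors, and that it tends to one as $x\to\infty$. Hence $r$ equal families give a fair game only if their total size is of order $n^{r/(r+1)}$.

For $r\ge2$ we find the exact asymptotics for every family when $x\to0$, and for the largest family when $x$ is bounded and this family contains almost all mafia members. In both cases the dependence on parity disappears. For a fixed number of families, all of critical size, the winning-chances have scaling limits along each residue class of $n$ modulo $r+1$.
\end{abstract}

\section{Introduction}

In Mafia (or Werewolf) a few players secretly form a mafia, and the others are citizens. By day the whole table lynches somebody, and by night the mafia kills somebody. A well-known variant has several rival mafias, which we call \emph{families}. A lone killer is a family of size one. Each family knows only its own members, kills once a night, and wins only if it is the last group alive.

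We study this game in the baseline model of Migda{\l} \cite{Migdal}, where victims are chosen at random. For one family with $m$ members among $n$ players he found a closed form of the winning-chance. From it he derived, for fixed $m$,
\begin{align}
w(n,m)\sim\left(\frac\pi2\right)^{(n\bmod2)-1/2}\frac m{\sqrt n}.\label{eq:migdal}
\end{align}
We consider $r$ families with $m_1\ge\dots\ge m_r$ members and ask:
\begin{itemize}
\item What takes the place of $m/\sqrt n$, and how large are the families in a fair game?
\item What is the asymptotic winning-chance of a given family? Does it still depend on parity?
\end{itemize}

The first question has one answer for all games. Put $M_j=m_j+\dots+m_r$ and
\begin{align}
x=\frac{M_1}{\sqrt n}\prod_{j=2}^rM_j^{-\frac1{2j(j-1)}}
 =\frac{M_1}{\sqrt n\;M_2^{1/4}M_3^{1/12}M_4^{1/24}\cdots}.\label{eq:x}
\end{align}
The chance that some family wins is of order $\min(1,x)$, with constants independent of $n$, $r$ and the sizes, and it tends to one as $x\to\infty$ (Theorem~\ref{t:order}). For example, one family of size $n^{0.6}$ wins with probability tending to one, but against two such families the citizens do.

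We answer the second question for a family whose rivals are not too strong, in the precise sense of Theorem~\ref{t:sharp}. This covers every family when $x\to0$. It also covers the largest family when $x$ is bounded and $m_1/M_1\to1$. In this range even one lone rival removes the parity effect. For a fixed number of families, all of size proportional to $n^{r/(r+1)}$, we prove that limits exist along residue classes of $n$, without a formula for them (Theorem~\ref{t:limit}).

The earlier results known to us concern a single family. The square-root law is due to Braverman, Etesami and Mossel \cite{BEM}; see also Yao \cite{Yao}. They also predicted the critical size $n^\alpha$ when lynchings make up a fraction $\alpha$ of all eliminations, and our exponent $r/(r+1)$ for equal families is in the same spirit. Huang and Xiao \cite{HX} give the limit of $w(n,t\sqrt n)$ for even $n$, with its first correction. They also report a working paper (their reference 25, which we have not seen) that proves parity-dependent limit curves and the exponent $\alpha$ under the rule that the mafia wins ties. Other work treats voting strategies \cite{Wang,Knight} and accumulated suspicion \cite{SS}.

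With several families the game is no longer a linear death process. The risk run by one family depends on the sizes of the others, and the length of a turn changes at random times. We handle this with two standard devices. One is an embedding by exponential lifetimes, used for urn models in \cite{Davis,KV,KP}; independent lifetimes also appear as an approximation to the Mafia game in \cite{Migdal,SS}. The other is size-biasing by an immortal individual, familiar from branching processes \cite{LPP}.

Section~\ref{s:model} fixes the rules, and Section~\ref{s:one} treats one family. Section~\ref{s:qual} collects properties of our parameters. Section~\ref{s:evol} describes the evolution of the game in discrete and continuous time. Section~\ref{s:general} contains the main results, and Section~\ref{s:remarks} lists what remains open. The Appendix contains the proof of Theorem~\ref{t:limit}.

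\section{Model}\label{s:model}

\begin{itemize}
\item There are $n$ players. Among them are $r\ge1$ disjoint families with $m_1\ge\dots\ge m_r\ge1$ members, $M=M_1\le n$ in total. The others are citizens.
\item A turn begins with a \emph{day step}, in which a uniformly random living player is lynched.
\item Then the families are called one by one. The order is arbitrary, but the same every night. A family that has a living member when called makes a \emph{night step}: it kills a uniformly random living player outside the family.
\item When only one group is left (the citizens or one family), it wins.
\end{itemize}
Let $w_i$ be the winning-chance of family $i$, and let $w=w_1+\dots+w_r$. For $r=1$ this is the function $w(n,m)$ of \cite{Migdal}. It satisfies $w(n,0)=0$, $w(n,m)=1$ for $2m>n$, and
\begin{align}
w(n,m)=\frac{n-m}n\,w(n-2,m)+\frac mn\,w(n-2,m-1)\qquad(n\ge2,\ m\ge1).\label{eq:rec}
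\end{align}

The members of the families other than $i$ are the \emph{rivals} of $i$. Let $\ell_1\ge\dots\ge\ell_{r-1}$ be the sizes of these families, and let $L_k=\ell_k+\dots+\ell_{r-1}$. We define
\begin{align}
\kappa_i=\prod_{k=1}^{r-1}L_k^{-\frac1{2k(k+1)}},\qquad
x_i=\frac{m_i\kappa_i}{\sqrt n},\qquad
y_i=\frac{(M-m_i)\kappa_i}{\sqrt n}.\label{eq:kappa}
\end{align}
Thus $x=x_1+y_1$.

Except in the Appendix, $c$ and $C$ denote positive absolute constants, and $f\asymp g$ means $cg\le f\le Cg$. A phrase such as ``as $y_i\to0$'' refers to an arbitrary sequence of games, in which $n$, $r$, the sizes, the night order and $i$ may all vary.

\section{Game with one family}\label{s:one}

We first need a form of \eqref{eq:migdal} that is valid for all $m$. Put
\begin{align*}
W_0(t)=\operatorname{erf}\frac t{\sqrt2},\qquad
W_1(t)=1-e^{-t^2/2}+\sqrt{\frac\pi2}\;t\operatorname{erfc}\frac t{\sqrt2}.
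\end{align*}
Then $W_0'(t)=\sqrt{2/\pi}\,e^{-t^2/2}$ and $W_1'=\sqrt{\pi/2}\,(1-W_0)$. Both functions increase from $0$ to $1$ and are of order $\min(1,t)$. In view of \cite{HX} we do not claim these curves as new, but we give a short proof with a uniform relative error.

\begin{lemma}\label{l:one}
Uniformly in $1\le m\le n$,
\[
w(n,m)=\bigl(1+O(n^{-1/2})\bigr)\,W_{n\bmod2}(m/\sqrt n).
\]
\end{lemma}

\begin{proof}
Let $d(n,k)=w(n,k+1)-w(n,k)$. Then $d(0,k)=d(1,k)=\mathbf 1_{k=0}$, and \eqref{eq:rec} gives
\[
d(n,k)=\frac{n-k-1}n\,d(n-2,k)+\frac kn\,d(n-2,k-1).
\]
By induction on $N$,
\begin{align}
d(2N,k)=2^{k-2N}\binom{2N-k}N,\qquad
d(2N+1,k)=\frac{(2N)!!}{(2N+1)!!}\bigl(1-w(2N,k)\bigr)\label{eq:d}
\end{align}
for $k\le N$, and both vanish for $k>N$. For the first formula use $(2N-k-1)\binom{2N-k-2}{N-1}=(N-k)\binom{2N-k-1}{N-1}$. For the second the inductive step is \eqref{eq:rec}.

Let $n$ be even. We have $d(n,0)=\sqrt{2/(\pi n)}\,(1+O(1/n))$ and $d(n,k)=d(n,0)\prod_{l<k}(1-\frac l{n-l})$ for $k\le n/2$. The product is at most $e^{-k(k-1)/(2n)}$. For $k\le n/4$ it equals $\exp(-k^2/(2n)+O(k/n+k^3/n^2))$. Treating $k\le n^{2/3}$ and $k>n^{2/3}$ separately, we get
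\begin{align}
d(n,k)=\int_{k/\sqrt n}^{(k+1)/\sqrt n}W'_{n\bmod2}(t)\,dt+O\bigl(n^{-1}e^{-k/\sqrt n}\bigr)\qquad(k\ge0).\label{eq:dapprox}
\end{align}
Summing from $k$ upwards gives $w(n,k)=W_0(k/\sqrt n)+O(n^{-1/2}e^{-k/\sqrt n})$. Together with the second formula in \eqref{eq:d} and Stirling's formula, this yields \eqref{eq:dapprox} for odd $n$ too. Finally, sum \eqref{eq:dapprox} over $k<m$. The total error is $O(n^{-1/2}\min(1,m/\sqrt n))$.
\end{proof}

\section{Qualitative properties of the parameters}\label{s:qual}

In \eqref{eq:kappa} we have $L_k=M_{k+1}$ for $k\ge i$. For $k<i$ we have $L_k=M_k-m_i$, so $M_i/M\le M_{k+1}/L_k\le1$. The numbers $1/(2k(k+1))$ add up to less than $1/2$. Therefore
\begin{align}
\sqrt{M_i/M}\;\kappa_1\le\kappa_i\le\kappa_1,\qquad\text{and}\qquad\kappa_i^2\ge1/L_1\ \text{ if }r\ge2.\label{eq:kcomp}
\end{align}
Since $\sum_im_i\sqrt{M_i}\ge\int_0^M\sqrt t\,dt$, it follows that
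\begin{align}
\tfrac23x\le\sum_ix_i\le x,\qquad x_i+y_i\le x.\label{eq:xcomp}
\end{align}

The number $\kappa_i$ is the typical size of a random variable, which we now define. For $t=(t_1,\dots,t_r)$ with decreasing rearrangement $\infty\ge t_{(1)}\ge\dots\ge t_{(r)}\ge0$ put
\begin{align}
\cA(t)=\sum_{j=2}^r\frac{t_{(j)}}{j(j-1)}=\int_0^{t_{(1)}}\Bigl(1-\frac1{\#\{k:t_k>u\}}\Bigr)du.\label{eq:A}
\end{align}
This function is nondecreasing in each variable. Adding $z\ge0$ to all variables increases it by at most $z$.

Give every player an independent $\mathrm{Exp}(1)$ \emph{lifetime}, and let $T_k$ be the longest lifetime in family $k$. Set
\begin{align}
A_i=\cA(T_1,\dots,T_{i-1},\infty,T_{i+1},\dots,T_r),\qquad R_i=e^{-A_i/2},\qquad Q_i=R_i/\kappa_i.\label{eq:R}
\end{align}
The law of $R_i$ depends only on the sizes of the rival families.

\begin{lemma}\label{l:life}
Take any families of sizes $\ell_1\ge\dots\ge\ell_q$, and put $L_k=\ell_k+\dots+\ell_q$. Let $T_{(1)}\ge\dots\ge T_{(q)}$ be their longest lifetimes in decreasing order. If $0\le\omega_k\le2/k^2$ and $\sum\omega_k\le1$, then $X=\sum_k\omega_k(T_{(k)}-\log L_k)$ satisfies $\E e^{2X/3}\le C$ and $\E e^{-3X}\le C$.
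\end{lemma}

\begin{proof}
The maximum $T$ of $b$ lifetimes has $\E e^{pT}=\prod_{l=1}^b\frac l{l-p}$ for $p<1$. Hence $\E e^{2T/3}\le Cb^{2/3}$ and $\E e^{-3T}\le6b^{-3}$.

The variable $T_{(k)}$ is at most the longest lifetime in the families $k,\dots,q$. So $\E e^{2T_{(k)}/3}\le CL_k^{2/3}$. Next, divide the families into $k$ classes by their index modulo $k$. Each class has at least $\ell_k+\ell_{2k}+\dots\ge L_k/k$ members, and $T_{(k)}$ is at least the smallest of the $k$ class maxima. So $\E e^{-3T_{(k)}}\le6k^4L_k^{-3}$. H\"older's inequality with weights $\omega_k$ completes the proof, because $\sum k^{-2}\log k<\infty$.
\end{proof}

Applying the lemma to the rivals with $\omega_k=1/(k(k+1))$, we get
\begin{align}
\E Q_i^6\le C,\qquad\E Q_i^{-1}\le C,\qquad\E Q_i\asymp1.\label{eq:Q}
\end{align}

\section{Evolution}\label{s:evol}

Everything in this section applies to two games. One is the ordinary game. In the other, one chosen mafia member is \emph{immortal}: each victim is drawn uniformly from the remaining admissible players.

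Let $\nu$ be the number of living mortal players and $\nu_0$ its initial value. Let $b_k$ be the number of living mortal members of family $k$. A family is \emph{active} if it has a living member, mortal or not. We label each step by the value of $\nu$ at its start. A \emph{moment} is a time between steps.

Let $a_\nu$ be the number of possible victims in step $\nu$. It equals $\nu$ by day and $\nu-b_k$ in a step of family $k$. We always stop the game at a stopping time of the sequence of victims, chosen so that every step played has $a_\nu\ge1$ and starts with an active family.

\subsection{Discrete time}

Put $\Delta_\nu=1/a_\nu-1/\nu\ge0$, and let $D$ be the sum of $\Delta_\nu$ over the steps played so far. Take a set of living mortals, all of them possible victims in a step with $\nu\ge2$. Let $\gamma$ and $\gamma'$ be its share of the living mortals before and after the step. Then
\begin{align}
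\E[\gamma'\mid\text{past}]=\gamma\,\frac{1-1/a_\nu}{1-1/\nu}=\gamma\Bigl(1-\frac\nu{\nu-1}\Delta_\nu\Bigr).\label{eq:drift}
\end{align}

Give step $\nu$ the \emph{length} $\lambda_\nu=\log(1+1/\nu)$. At a given moment the total length of the steps played is
\[
\theta=\log\frac{\nu_0+1}{\nu+1}.
\]
Let $\theta_0$ be the total length of the day steps, $\theta_k$ that of the steps of family $k$, and $s=\theta-\theta_0$ that of all night steps. Let $s_k=s$ while family $k$ is active, and freeze $s_k$ when the family dies. Then $s=\max_ks_k$. Put $\hat A=\cA(s_1,\dots,s_r)$.

\begin{lemma}\label{l:disc}
At every moment:
\begin{itemize}
\item[(a)] $|\theta-\theta_k-s|\le1/(\nu+1)$ for each family $k$ that was active at the start of the latest step;
\item[(b)] $|2s-\theta-\hat A|\le C(\nu+1)^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The day steps that start with $k$ active alternate with the steps of $k$. An alternating sum of increasing positive numbers is at most its last term in absolute value. The lengths increase during the game, so $|\theta_0-\theta_k|\le\lambda_{\nu+1}$. This is (a).

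Let $j_\mu$ be the number of families active at the start of step $\mu$. The numbers $f_\mu=\lambda_\mu/j_\mu$ also increase during the game. By \eqref{eq:A}, $s-\hat A$ is the sum of $f_\mu$ over the night steps. Hence
\[
2s-\theta-\hat A=(s-\hat A)-\theta_0=\sum_k\Bigl(\sum_{\text{steps of }k}f_\mu-\sum_{\text{days with $k$ active}}f_\mu\Bigr).
\]
The $k$-th bracket is at most $f_\mu$ in absolute value, where $\mu$ is the last step so far that started with $k$ active. Rank the families by this step, latest first. For the $l$-th of them $j_\mu\ge l$ and $\mu\ge\max(\nu+1,l-1)\ge\sqrt{(\nu+1)l/2}$. So its bracket is at most $\sqrt2\,l^{-3/2}(\nu+1)^{-1/2}$ in absolute value. Summing over $l$ gives (b).
\end{proof}

\subsection{Continuous time}

The lifetimes give an exact realization of the game. During a step all living players age at rate one, except that a family does not age during its own step. The step ends when some mortal reaches his lifetime, and he is the victim.

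Let $\cF$ be generated by the sequence of victims up to the stop. Since the exponential law has no memory, each victim is uniform among the possible ones, and step $\nu$ lasts for a time $\cE_\nu/a_\nu$. Given $\cF$, the variables $\cE_\nu$ and the remaining lifetimes of the surviving mortals are independent $\mathrm{Exp}(1)$ variables.

All living members of family $k$ have the same age $\Lambda_k$. When the family dies we freeze $\Lambda_k$, which then equals $T_k$. Let $\nu_*$ and $D_*$ be the values of $\nu$ and $D$ at the stop.

\begin{lemma}\label{l:cont}
There is a variable $Z$, given by a fixed formula in the steps played, such that $|\Lambda_k-s_k|\le Z$ for all $k$ and all moments up to the stop, and
\[
\E[Z\mid\cF]\le D_*+C(\nu_*+1)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write the duration of a step as
\[
\frac{\cE_\nu}{a_\nu}=\lambda_\nu+\Bigl(\frac1\nu-\lambda_\nu\Bigr)+\cE_\nu\Delta_\nu+\frac{\cE_\nu-1}\nu.
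\]
The age $\Lambda_k$ is the sum of these durations over the steps that start with $k$ active and are not steps of $k$. By Lemma~\ref{l:disc}(a) the first terms add up to $s_k$, with an error of at most $1/(\nu_*+1)$. The second terms are nonnegative and add up to at most $\sum_{\nu>\nu_*}1/(2\nu^2)\le1/(\nu_*+1)$.

Let $S_0$ be the largest absolute value of the partial sums of $(\cE_\nu-1)/\nu$ over all steps. Define $S_k$ in the same way using only the steps of $k$. We may then take
\[
Z=\frac2{\nu_*+1}+\sum_\nu\cE_\nu\Delta_\nu+S_0+\max_{k\ge1}S_k.
\]
Different families have different steps, so Doob's inequality gives
\[
\sum_{k\ge0}\E[S_k^2\mid\cF]\le8\sum_{\nu>\nu_*}\nu^{-2}\le\frac{16}{\nu_*+1}.
\]
The bound on $\E[Z\mid\cF]$ follows.
\end{proof}

\section{General solution}\label{s:general}

Recall $x$ from \eqref{eq:x}, $x_i$ and $y_i$ from \eqref{eq:kappa}, and $R_i$ from \eqref{eq:R}. Put $\overline W=(W_0+W_1)/2$.

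\begin{theorem}\label{t:order}
There are absolute constants $c,C>0$ such that in every game of Section~\ref{s:model}
\[
c\min(1,x)\le w\le C\min(1,x),\qquad1-w\le Cx^{-1/3},\qquad w_i\le Cx_i\ \text{ for all }i.
\]
\end{theorem}

\begin{theorem}\label{t:sharp}
Let $r\ge2$. As $y_i\to0$, uniformly in all other parameters,
\begin{align}
w_i=(1+o(1))\;\E\,\overline W\Bigl(\frac{m_iR_i}{\sqrt n}\Bigr).\label{eq:sharp}
\end{align}
In particular, as $x\to0$, uniformly in $i$,
\begin{align}
w_i=(1+o(1))\;\frac{2+\pi}{2\sqrt{2\pi}}\;\E R_i\;\frac{m_i}{\sqrt n}.\label{eq:dilute}
\end{align}
\end{theorem}

\begin{theorem}\label{t:limit}
Fix $r\ge2$, the night order, a residue $\alpha$ and numbers $z_1\ge\dots\ge z_r>0$. Let $n\to\infty$ with $n\equiv\alpha\pmod{r+1}$ and $m_k/n^{r/(r+1)}\to z_k$ for all $k$. Then every $w_i$ converges, and its limit depends only on these data.
\end{theorem}

Let us look at some special cases before the proofs. The factor $\E R_i$ is a rational number $K(\ell_1,\dots,\ell_{r-1})$. If $J\ge1$ of the $\ell_k$ are nonzero, then \eqref{eq:A} and conditioning on the shortest rival lifetime give
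\[
\Bigl(\sum_k\ell_k+\frac J{2J+2}\Bigr)K(\ell)=\sum_k\ell_k\,K(\dots,\ell_k-1,\dots),\qquad K(0,\dots,0)=1.
\]
For two families with $m_1^{3/4}/\sqrt n\to0$, or more generally with $x\to0$ or $x_1+y_1\to0$, the relevant value is $K(m_2)=\prod_{l=1}^{m_2}\frac{4l}{4l+1}$. Specifically, when $x\to0$,
\[
w_1\sim\frac{2+\pi}{2\sqrt{2\pi}}\,\frac{m_1}{\sqrt n}\prod_{l=1}^{m_2}\frac{4l}{4l+1},
\]
and symmetrically for $w_2$. Against $q$ lone killers the factor is $\prod_{l=1}^q\frac{2l+2}{2l+3}$. Against one lone killer $y_1=n^{-1/2}$, so for all $m_1$ and both parities
\[
w_1\sim\int_0^14u^3\,\overline W(um_1/\sqrt n)\,du\qquad(n\to\infty).
\]

By Theorem~\ref{t:order}, a game with $1/4\le w\le3/4$ has $x\asymp1$. For $r$ equal families we have $M/j\le M_j\le M$, and so $x\asymp M^{(r+1)/(2r)}/\sqrt n$. A fair game therefore needs
\[
M\asymp n^{r/(r+1)},
\]
uniformly in $r$.

\subsection{Upper bound}\label{s:upper}

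For $r=1$ the bound $w_1\le Cx_1$ follows from Lemma~\ref{l:one}. Let $r\ge2$, fix $i$, and drop the index from $\kappa_i,A_i,R_i,Q_i$. Make one member of family $i$ immortal, so that $\nu_0+1=n$, and write $\E^*$ for expectation in this game. Stop at the first moment $\sigma$ at which
\begin{itemize}
\item[(i)] no rival is alive, or
\item[(ii)] $b_i>\nu/10$, or
\item[(iii)] the next step has no possible victim.
\end{itemize}
Let $V$ be the winning-chance of family $i$ in the ordinary game continued from the position at $\sigma$. Let $\Pi$ be the product of $a_\nu/(a_\nu+1)$ over the steps played that are not steps of $i$. We claim that
\begin{align}
w_i=x_i\,\E^*Y,\qquad\text{where }Y=\frac{\sqrt n}\kappa\cdot\frac{\Pi V}{b_i+1}\ \text{ at }\sigma.\label{eq:bias}
\end{align}
Indeed, use the same stopping rule in the ordinary game, reading $\nu+1$ and $b_i+1$ as the numbers of living players and of living members of $i$. Stop also if family $i$ dies. Then $w_i=\E V$. Divide $V$ equally among the living members of $i$. By symmetry $w_i$ is $m_i$ times the expected share of the chosen member. A sequence of victims that spares him is $\Pi$ times as likely in the ordinary game as when he is immortal. This proves \eqref{eq:bias}.

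\begin{lemma}\label{l:ui}
$\E^*Y^{3/2}\le C$.
\end{lemma}

\begin{proof}
Let $L'\le\nu$ be the number of rivals alive at $\sigma$. In case (i), $V=w(n',b_i+1)$, where $n'=\nu$ if the last rival was lynched and $n'=\nu+1$ if family $i$ killed him. In case (ii), $V/(b_i+1)\le10/(\nu+1)$. If only (iii) holds, then in the ordinary game a rival family must now kill the last member of $i$, so $V=0$. With Lemma~\ref{l:one} we get in all cases
\begin{align}
\frac V{b_i+1}\le\frac C{\sqrt{(\nu+1)(L'+1)}}.\label{eq:V}
\end{align}

Split $D=D'+D''$, where $D'$ comes from the steps of $i$. We have
\[
\log(1+1/a_\nu)-\lambda_\nu=\int_{1/\nu}^{1/a_\nu}\frac{dz}{1+z}\in\bigl[\tfrac47\Delta_\nu,\Delta_\nu\bigr].
\]
The lower bound follows from convexity, since the midpoint of the interval is at most $3/4$ when $\Delta_\nu>0$. Therefore
\begin{align}
\theta-\theta_i+\tfrac47D''\le-\log\Pi\le\theta-\theta_i+D''.\label{eq:Pi}
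\end{align}
As $e^\theta=n/(\nu+1)$, Lemma~\ref{l:disc} together with \eqref{eq:V} and \eqref{eq:Pi} gives
\[
Y\le\frac C{\kappa\sqrt{L'+1}}\exp\bigl(-\tfrac12\hat A-\tfrac47D''\bigr).
\]

Let $U$ be the longest remaining lifetime of a rival, with $U=0$ if $L'=0$. Then $\E^*[U\mid\cF]\le1+\log(L'+1)$, and $T_k\le s_k+Z+U$ for all $k\ne i$. Since $s_i=s$ is the largest of the $s_k$, replacing it by $\infty$ does not change $\hat A$. Hence $A\le\hat A+Z+U$, and Lemma~\ref{l:cont} gives
\[
\E^*[A\mid\cF]\le\hat A+D+\log(L'+1)+C.
\]
By Jensen's inequality,
\begin{align}
Y\le C\,\E^*[Q\mid\cF]\,\exp\bigl(\tfrac12(D'-D''/7)\bigr).\label{eq:Y}
\end{align}

It remains to control the last factor. If the game stops at once, it equals $1$. Otherwise consider $\gamma=1-b_i/\nu$ during the game, with $\gamma=1$ when $b_i=0$. Before the stop either $b_i=0$, or $\nu\ge10$ and $b_i/(\nu-1)\le1/9$; also $\gamma\ge9/10$. In a step of $i$, \eqref{eq:drift} applied to the outsiders gives $\gamma'\le\gamma e^{-\Delta_\nu}$. In any other step with $b_i\geq1$, \eqref{eq:drift} applied to family $i$ gives
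\[
\E^*[\gamma'\mid\text{past}]=\gamma+\frac{b_i}{\nu-1}\Delta_\nu\le\gamma e^{\Delta_\nu/7}.
\]
Once $b_i=0$, both $\gamma$ and $D'$ stay constant. So $\gamma e^{D'-D''/7}$ is a supermartingale. At the stop $\gamma\ge8/9$, whence $\E^*e^{D'-D''/7}\le9/8$.

Thus the last factor in \eqref{eq:Y} is bounded in $L^2$. The other factor is bounded in $L^6$ by \eqref{eq:Q}. H\"older's inequality finishes the proof.
\end{proof}

By \eqref{eq:bias} we obtain $w_i\le Cx_i$, and then $w\le Cx$ by \eqref{eq:xcomp}.

\subsection{The winning-chance of the citizens}\label{s:cit}

Consider the ordinary game with $M<n$ (otherwise $w=1$). Stop when all citizens or all mafia members are dead, and let $\cC$ be the event that the citizens win. Let $\gamma$ be their share of the living players, so that $\gamma=\mathbf 1_\cC$ at the stop. By \eqref{eq:drift}, both $\gamma$ and $\gamma e^D$ are supermartingales. Hence
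\begin{align}
\E[e^{D_*};\cC]\le1.\label{eq:expD}
\end{align}

Let $T_{(j)}$ now refer to all $r$ families, and put
\begin{align*}
X&=2T_{(1)}-\cA(T_1,\dots,T_r)-\log(nx^2)\\
&=2(T_{(1)}-\log M_1)-\sum_{j\ge2}\frac{T_{(j)}-\log M_j}{j(j-1)}.
\end{align*}
Lemma~\ref{l:life} and the Cauchy--Schwarz inequality give $\E|X|\le C$ and $\E e^{-X/3}\le C$. On $\cC$ every family is dead, so $|T_k-s_k|\le Z$ for all $k$. By Lemma~\ref{l:disc}(b),
\begin{align}
\bigl|X+\log\bigl(x^2(\nu_*+1)\bigr)\bigr|\le3Z+C\qquad\text{on }\cC.\label{eq:surv}
\end{align}
Conditioning on $\cF$, we get $2\log x\le-\E[X\mid\cF]+3D_*+C$ on $\cC$. Therefore
\[
x^{1/3}\mathbf 1_\cC\le C\,\mathbf 1_\cC\,e^{D_*/2}\,\E[e^{-X/6}\mid\cF].
\]
Taking expectations and using the Cauchy--Schwarz inequality with \eqref{eq:expD}, we obtain $1-w\le Cx^{-1/3}$.

The same estimates show that
\begin{align}
w\to0\quad\text{implies}\quad x\to0.\label{eq:conv}
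\end{align}
Indeed, $1-\gamma$ is a submartingale with final mean $w$. On $\cC$ it equals $1/(\nu_*+1)$ just before the last step. By Doob's inequality, $\PP(\cC,\ \nu_*+1\le N)\le Nw$ for every $N$. So if $w\to0$, then $\PP(\cC)\to1$ and $\nu_*\to\infty$ in probability. On the other hand, $\E[Z;\cC]\le C$ by Lemma~\ref{l:cont} and \eqref{eq:expD}. Hence \eqref{eq:surv} shows that $x^2(\nu_*+1)$ is tight, and $x\to0$.

\subsection{Asymptotic formula}

We prove Theorem~\ref{t:sharp}. Take a sequence of games with $y_i\to0$. Passing to subsequences, we may assume that $x_i\to\infty$ or that $x_i$ has a finite limit.

If $x_i\to\infty$, then eventually $i=1$, and $x\to\infty$. So $w\to1$ by Section~\ref{s:cit}. By Section~\ref{s:upper} and \eqref{eq:kcomp}, $\sum_{k\ge2}w_k\le C\sum_{k\ge2}x_k\le Cy_1\to0$. Thus $w_1\to1$. By \eqref{eq:Q}, also $\E\overline W(x_1Q_1)\to1$, which proves \eqref{eq:sharp} in this case.

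From now on $x_i$ has a finite limit. We use the game and the notation of Section~\ref{s:upper}. Let $L=M-m_i$, and let $T$ be the longest lifetime of a rival. For random variables, $o(1)$ refers to convergence in probability.

\paragraph{Step 1: the rivals die while the mafia is still rare.}
Put $b=\sum_kb_k$ and $\rho=(b+1)/(\nu+1)$. By \eqref{eq:kcomp}, the initial value of $\rho$ is $M/n\le(x_i+y_i)y_i\to0$. Fix $0<\eta<1/20$ and stop at the first moment $\sigma_\eta$ at which no rival is alive or $\rho>\eta$. Each of (ii) and (iii) implies $\rho>1/10$, so $\sigma_\eta\le\sigma$.

At $\sigma_\eta$ we have $\nu+1\ge1/\eta$ and $b/\nu\le2\eta$. By \eqref{eq:drift}, each earlier step lowers the expected share of the citizens by at least $\Delta_\nu/2$. So for this stopping time
\begin{align}
\E^*D_*\le4\eta,\qquad\E^*Z\le C\sqrt\eta.\label{eq:small}
\end{align}

We now bound $\rho$ at $\sigma_\eta$. Some rival family was active at the start of the last step, so $s\le T+Z$. A dead rival family has $T_k\le s_k+Z$, and an active one has $T_k\le s_k+T-s$. In both cases $T_k\le s_k+(T-s+2Z)$, so $A\le\hat A+T-s+2Z$. By Lemma~\ref{l:disc}(b),
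\[
\theta-s\le T-A+2Z+C,\qquad\theta\le2T-A+3Z+C.
\]
Let $B(t)$ be the number of mortal mafia members with lifetime greater than $t$. The process $e^tB(t)/M$ is a nonnegative martingale with mean at most one, so its supremum $G$ is tight. Living mafia members have age at least $s-Z$, so $b\le GMe^{Z-s}$. Consequently
\[
\rho=\frac{(b+1)e^\theta}n\le Ce^{3Z}Q^2\Bigl(G\,(x_i+y_i)\,y_i\,\frac{e^T}L+y_i^2\,\frac{e^{2T}}{L^2}\Bigr).
\]
The variables $Z$, $Q$ and $e^T/L$ are tight by \eqref{eq:small} and Lemma~\ref{l:life}. So the right side is $o(1)$.

Hence, with probability tending to one, $\sigma_\eta=\sigma$, all rivals are dead at $\sigma$, and $\rho\le\eta$ up to $\sigma$. Since $\eta$ is arbitrary, \eqref{eq:small} shows that for the stopping time $\sigma$
\begin{align}
\max\rho=o(1),\qquad1/\nu_*=o(1),\qquad D_*=o(1),\qquad Z=o(1).\label{eq:good}
\end{align}

\paragraph{Step 2: the position at $\sigma$.}
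By \eqref{eq:good} and Lemma~\ref{l:cont} we have $s=T+o(1)$, $\Lambda_i=T+o(1)$ and $\hat A=A+o(1)$. Lemma~\ref{l:disc} and \eqref{eq:Pi} then give
\[
\Pi e^{\theta/2}=(1+o(1))R,\qquad\frac{m_ie^{-T}}{\sqrt{\nu_*+1}}=(1+o(1))\,x_iQ.
\]
Fix $\varepsilon>0$. With probability tending to one, $b_i$ lies between the numbers of mortal members of $i$ with lifetimes above $T+\varepsilon$ and above $T-\varepsilon$. Given $T$, these numbers are binomial, with means $(m_i-1)\min(1,e^{-T\mp\varepsilon})$. The means are of order at most $\sqrt{\nu_*}$ in probability. By Chebyshev's inequality the deviations from the means are negligible compared with $\sqrt{\nu_*}$. As $\varepsilon$ is arbitrary,
\[
\frac{b_i+1}{\sqrt{\nu_*+1}}=x_iQ+o(1).
\]

Let $\delta=n'\bmod2$, with $n'$ as in the proof of Lemma~\ref{l:ui}. The functions $g_\delta(t)=W_\delta(t)/t$ extend to bounded, continuous, positive functions on $[0,\infty)$. Lemma~\ref{l:one} now yields $Y=Q\,g_\delta(x_iQ)+o(1)$. Both $Y$ and $Q$ are uniformly integrable, by Lemma~\ref{l:ui} and \eqref{eq:Q}. So
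\begin{align}
\E^*Y=\E\bigl[Q\,\bar g(x_iQ)\bigr]+\E^*\bigl[(-1)^\delta\phi(Q)\bigr]+o(1),\label{eq:split}
\end{align}
where $\bar g=(g_0+g_1)/2$ and $\phi(t)=t\,(g_0-g_1)(x_it)/2$.

\paragraph{Step 3: parity is forgotten.}
We show that the second term of \eqref{eq:split} tends to zero. We have $|\phi(t)|\le Ct$, the variable $Q$ is bounded in $L^6$, and $x_i$ converges. So it suffices to do this with $\phi$ replaced by a fixed continuous function of compact support in $(0,\infty)$.

Let $\tau$ be the first moment at which exactly one rival player is alive, and let $N$ be the value of $\nu$ at $\tau$. By Step 1 we may condition on a sequence of victims up to $\tau$ for which $\tau<\sigma$, $N\to\infty$ and $b_i/N\to0$, uniformly over the sequences considered.

Between $\tau$ and $\sigma$ two families are active, so $\hat A$ grows by half as much as $s$. By Lemma~\ref{l:disc}(b) it grows by $\frac13\log(N/\nu_*)+o(1)$. Therefore
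\begin{align}
Q=(1+o(1))\,Q'\,(\nu_*/N)^{1/6},\label{eq:Qprime}
\end{align}
where $Q'$ is the value of $e^{-\hat A/2}/\kappa$ at $\tau$, which is fixed by the conditioning.

After $\tau$ the kinds of steps repeat with period three, and the last rival is a possible victim in two of every three steps. Fix $\varepsilon>0$. While $\nu\ge\varepsilon N$, neither (ii) nor (iii) can occur, and $a_\nu=(1+o(1))\nu$ surely. So the rival dies in a given step $\nu\ge\varepsilon N$ of these two kinds with conditional probability
\[
(1+o(1))\,\frac1\nu\Bigl(\frac\nu N\Bigr)^{2/3},
\]
uniformly in $\nu$. He survives all these steps with probability $\varepsilon^{2/3}+o(1)$.

Steps $\nu$ and $\nu-3$ are of the same kind. They lead to values of $n'$ that differ by $3$, and hence to opposite signs $(-1)^\delta$. The functions $u\mapsto\phi(Q'u^{1/6})$ are bounded and equicontinuous on $[\varepsilon,1]$, uniformly in $Q'$. Pairing such steps and using \eqref{eq:Qprime}, we get
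\[
\limsup\bigl|\E^*[(-1)^\delta\phi(Q)]\bigr|\le\varepsilon^{2/3}\sup|\phi|.
\]
Now let $\varepsilon\to0$.

\medskip
The first term of \eqref{eq:split} is bounded away from zero, by \eqref{eq:Q}. So \eqref{eq:bias} gives
\[
w_i=(1+o(1))\,x_i\,\E[Q\,\bar g(x_iQ)]=(1+o(1))\,\E\overline W(x_iQ),
\]
which is \eqref{eq:sharp}. If $x\to0$, then $x_i\to0$ and $y_i\to0$ by \eqref{eq:xcomp}. By \eqref{eq:Q}, $\E[Q\,\bar g(x_iQ)]=(1+o(1))\,\bar g(0)\,\E Q$. Since $\bar g(0)=\frac12(\sqrt{2/\pi}+\sqrt{\pi/2})$, we get \eqref{eq:dilute}. This proves Theorem~\ref{t:sharp}.

\subsection{Lower bound}

Only the inequality $w\ge c\min(1,x)$ in Theorem~\ref{t:order} remains. If it fails, there is a sequence of games with $w/\min(1,x)\to0$. Then $w\to0$, and $x\to0$ by \eqref{eq:conv}. For the games with $r=1$, Lemma~\ref{l:one} gives $w\ge cx$ eventually. For those with $r\ge2$, formulas \eqref{eq:dilute}, \eqref{eq:Q} and \eqref{eq:xcomp} give $w\ge c\sum_ix_i\ge\frac23cx$ eventually. This contradiction proves Theorem~\ref{t:order}.

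\section{Further remarks}\label{s:remarks}

The parity effect in \eqref{eq:migdal} arises because every turn removes two players. While exactly one rival family is alive a turn removes three, and the random time of that family's death decides the parity of the rest of the game. In the setting of Theorem~\ref{t:limit} all families last until few players remain, so this averaging need not take place. We have not determined whether the limits there really depend on the residue.

When $y_i$ does not tend to zero and Theorem~\ref{t:limit} does not apply, we have only the bounds of Theorem~\ref{t:order}. In particular, we do not decide which of several comparable families wins when $x\to\infty$. The exponent $1/3$ has not been optimized, and our proof gives no numerical value for $c$. Finally, random play is an assumption of the model. With three or more groups the game is no longer a two-sided zero-sum game, and we make no claim about its equilibria.

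\appendix

\section{Convergence for families of critical size}

We prove Theorem~\ref{t:limit}. Put $\beta=r/(r+1)$. Here constants may depend on $r$ and the $z_k$. Call a position \emph{regular} if $b_k/(z_k\nu^\beta)\in[1/2,2]$ for all $k$.

\paragraph{Concentration.}
Let $0<\varepsilon<1/2$. We claim that for every large enough $N$, and then for all large $n$, with probability at least $1-\varepsilon$,
\begin{align}
|b_k/(z_k\nu^\beta)-1|\le\varepsilon\qquad\text{for all $k$ and all }\nu\ge N.\label{eq:tube}
\end{align}
Stop the ordinary game when $\nu=N$ or the position is not regular. Up to the stop all families are active and $\Delta_\nu\le C\nu^{\beta-2}$. So $\E Z\le CN^{\beta-1}$ and $\hat A=(1-1/r)s$. Lemmas~\ref{l:disc} and~\ref{l:cont} give $|\Lambda_k-\beta\theta|\le Z+CN^{-1/2}$.

Let $B_k(t)$ count the lifetimes above $t$ in family $k$, so that $b_k=B_k(\Lambda_k)$. The martingale $e^tB_k(t)/m_k$ has mean one and variance at most $e^t/m_k$. For $t\le\beta\log(n/N)+1$ this variance is at most $CN^{-\beta}$. By Doob's and Markov's inequalities, all ratios $b_ke^{\beta\theta}/m_k$ stay within $\varepsilon/2$ of one up to and including the stop, with probability at least $1-\varepsilon$. On this event the stop occurs at $\nu=N$, and \eqref{eq:tube} holds.

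\paragraph{Coupling.}
Choose $N\equiv\alpha\pmod{r+1}$ for which the claim holds. Take it so large that $b_k/a_\nu\le1/r$ in regular positions with $\nu\ge N$. Then choose $N'\ge N$ in the same residue class, for which the claim holds with $\varepsilon'=\varepsilon N^{-\beta}$ in place of $\varepsilon$.

Run two games from far along the sequence until $N'$ players remain in each. Denote their family sizes by $b_k$ and $\tilde b_k$, and put $h_k=b_k-\tilde b_k$. With probability at least $1-2\varepsilon'$, both games are in regular positions at the start of a day, and $\|h\|_1\le C\varepsilon'(N')^\beta$.

On this event, couple the games as follows for as long as both remain regular and $\nu>N$. In each step draw one uniform number from $[0,1)$. A family $k$ that can be hit loses a member in the first game if the number lies in $[\frac{k-1}r,\frac{k-1}r+p_k)$, where $p_k=b_k/a_\nu$. If no family is selected, a citizen dies. The second game uses the same number with its own probabilities $\tilde p_k$. Regularity gives
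\[
p_k-\tilde p_k=h_k/\nu+O(\nu^{\beta-2}\|h\|_1).
\]
Considering separately $h_k>0$, $h_k<0$ and $h_k=0$, we find for the new value $h_k'$ that
\[
\E\bigl[\,|h_k'|\bigm|\text{past}\bigr]\le(1-1/\nu)|h_k|+C\nu^{\beta-2}\|h\|_1.
\]
In its own step a family keeps its value of $h_k$. Each family can be hit in $r$ of the $r+1$ steps of a turn.

Set $h=0$ if the coupling never starts or once regularity fails. Then a turn that starts with $\nu$ players multiplies $\E\|h\|_1$ by at most $1-r/\nu+C\nu^{\beta-2}$. The product of these factors from $N'$ down to $N$ is at most $C(N/N')^\beta$. Hence $\E\|h\|_1\le C\varepsilon'N^\beta=C\varepsilon$ when $\nu=N$.

By \eqref{eq:tube}, regularity fails with probability at most $2\varepsilon$. So the two games reach the same position at $\nu=N$ with probability at least $1-C\varepsilon$, and their values of $w_i$ differ by at most $C\varepsilon$. Thus $w_i$ is a Cauchy sequence. Interleaving two sequences with the same data shows that the limit depends only on those data. \qed

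\end{document}
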